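\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Theorem}[Lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{Definition}[Lemma]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wA}{w_{\mathrm p}^{\mathrm{AWGNC}}}
\newcommand{\wB}{w_{\mathrm p}^{\mathrm{BSC}}}

\title{The AWGNC Pseudo-Weight of Codes on Graphs with\\
General Local Constraints Can Reach the Singleton,\\
Blokh--Zyablov, and Low-Rate Gilbert--Varshamov Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under graph-cover decoding and linear programming decoding, the minimum
pseudo-weight takes the place of the minimum distance. We ask how much of the
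classical trade-off between rate and distance survives this replacement. Our
setting is that of codes on graphs with general linear local codes and hidden
state variables, all of bounded size.

Over sufficiently large constant alphabets, asymptotically nothing is lost: the
minimum AWGNC and BSC pseudo-weights approach the Singleton bound at every
rate. For binary codes, both pseudo-weights approach the Blokh--Zyablov bound
at every rate. A linear program of linear size therefore corrects all error
patterns up to half of these bounds. For relative weights of at least
$1/2-10^{-6}$, the AWGNC pseudo-weight of binary codes approaches the
Gilbert--Varshamov bound. Even without hidden variables, binary generalized
LDPC codes of positive rate attain every relative pseudo-weight below $1/2$,
which is best possible.

The codes are placed on high-dimensional expanders, which force every
pseudo-codeword to be almost flat. The results do not cover Tanner graphs all
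of whose constraints are single parity checks.
\end{abstract}

\section{Introduction}

Tanner~\cite{Tanner}, and later Wiberg, Loeliger, and Koetter~\cite{WLK},
described long codes by graphs of short local codes. Vontobel and
Koetter~\cite{VK} observed that a decoder working on such a graph has to
contend with the codewords of all its finite covers. They showed that these
pseudo-codewords fill out a polytope, the fundamental polytope, and that
graph-cover decoding (GCD) is essentially the linear programming decoding (LPD)
of Feldman, Wainwright, and Karger~\cite{FWK}. For these decoders the relevant
measure of a code is its minimum pseudo-weight~\cite{FKKR}.

The first asymptotic result on this measure was negative. For regular
low-density parity-check (LDPC) codes with column weight at least three and
smaller than the row weight, the minimum pseudo-weight on the additive white
Gaussian noise channel (AWGNC) is sublinear in the length
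\cite[Prop.~49]{VK}. The conclusion of~\cite{VK} asks for codes on graphs with
good fundamental polytopes. We take up the quantitative form of this question:
at a given rate, can the minimum pseudo-weight be as large as the classical
bounds on the minimum distance?

The results that we know of stay far below those bounds. Feldman et
al.~\cite{FMSSW} proved that the pseudo-weight on the binary symmetric channel
(BSC) is linear for LDPC codes with sufficient expansion, with a small
constant. For expander codes with local relative distance $\delta_0$, the
analyses of Feldman and Stein~\cite{FS}, Kelley and Sridhara~\cite{KS}, and
Skachek~\cite{Skachek} give a relative BSC pseudo-weight of about
$\delta_0^2/2$. The usual rate estimate for these codes needs local rate above
$1/2$. The bound is then at most $1/8$ over any alphabet, and about $0.006$ for
binary local codes on the Gilbert--Varshamov (GV) bound. Tightening the
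relaxation of a given code need not help. A random linear code has bounded
AWGNC and BSC pseudo-weights for every parity-check matrix~\cite{ZSF}, and
redundant checks and relaxation hierarchies have strong limitations for random
LDPC codes~\cite{BA,GL}.

In this paper we allow general linear local codes and hidden state variables,
as in~\cite{WLK}, and keep all degrees and alphabets bounded. With $R$ denoting
the rate and $\delta$ the relative minimum pseudo-weight, we prove the
following.
\begin{itemize}
\item Over a large constant alphabet, every pair with $R+\delta<1$ is
  attainable for both pseudo-weights (Theorem~\ref{th:singleton}). By the
  Singleton bound, this determines the optimal trade-off in the limit of large
  alphabets.
\item For binary codes, every pair below the Blokh--Zyablov bound is attainable
  for both pseudo-weights (Theorem~\ref{th:bz}).
\item For binary codes without hidden variables, every $\delta<1/2$ is
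  attainable for both pseudo-weights at some positive rate
  (Theorem~\ref{th:plotkin}). By the Plotkin bound, $1/2$ cannot be exceeded.
\item For binary codes and $1/2-10^{-6}\le\delta<1/2$, every rate below the GV
  bound is attainable for the AWGNC pseudo-weight (Theorem~\ref{th:gv}).
\end{itemize}
The first three constructions are explicit, and the last uses random inner
encoders. The bounds on degrees and alphabets are very large. We make no claim
about message-passing decoding.

The codes themselves are assembled from known parts. They are nearly MDS
expander codes in the manner of Alon, Edmonds, and Luby~\cite{AEL}, Guruswami
and Indyk~\cite{GI05}, and Roth and Skachek~\cite{RS}, followed by multilevel
concatenation~\cite{BZ} or by Thommesen's random concatenation~\cite{Thom}.
Efficient decoders of other kinds are known to reach half of the corresponding
distances~\cite{GI05,BZ,GI04}. The sampling properties of high-dimensional
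expanders were used for agreement tests by Dinur and Kaufman~\cite{DK} and for
distance amplification by Dinur et al.~\cite{DHKLT}. The closest work in spirit
is that of Jeronimo, Srivastava, and Tulsiani~\cite{JST}, who extend distance
proofs for expander codes to sum-of-squares pseudo-codewords with small
correlations. Our contribution is a graph on which the basic linear relaxation
suffices, and an analysis that applies to every one of its pseudo-codewords.

After a motivating example and some notation, Sec.~\ref{sec:pw} recalls
pseudo-codewords and pseudo-weights. Sec.~\ref{sec:codes} constructs the
graphs, and Sec.~\ref{sec:flat} states their key property.
Secs.~\ref{sec:bounds} and~\ref{sec:gv} contain the main theorems, and
Sec.~\ref{sec:concl} lists open problems. The longer proofs are in the
appendix.

\subsection{Motivating Example}

Let $X$ be a collection of $k$-subsets of a set $V$. We call them faces, and
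assume that every vertex $v\in V$ lies in $D$ faces. Consider arrays with one
entry of $\F_q$ for each pair $(v,\sigma)$ with $v\in\sigma$. The $D$ entries
at a vertex form a row, and the $k$ entries at a face form a column. Require
the rows to lie in a Reed--Solomon code of rate about $\rho$, and the columns
to lie in a Reed--Solomon code of rate about $1-\eta$, where $\eta$ is small.
Each column is one symbol of the code. If the incidence graph is a good
expander, the rate is close to $\rho$ and the relative distance is close to
$1-\rho$.

The obvious graph for this code has one variable per entry and one constraint
per row and per column. Its pseudo-codewords are poor. Split each face into
$m=\Theta(1/\eta)$ groups, each at least as large as the minimum distance of
the column code. Let every row be a uniformly random codeword with probability
$1/m$, and zero otherwise. There are two ways for a column to match the
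resulting marginals of its entries:
\begin{itemize}
\item It is a uniformly random codeword with probability $1/m$, and zero
  otherwise.
\item It picks one of the $m$ groups at random and is a uniformly random
  codeword supported on that group.
\end{itemize}
The column is nonzero with probability at most $1/m$ in the first case, and at
least $1/2$ in the second. Use the second option on a fraction $1/m$ of the
faces. This gives a pseudo-codeword of relative AWGNC pseudo-weight $O(\eta)$,
however good the expander is.

The difficulty is that each face decides on its own how the nonzero rows are
bunched together. We will let each vertex see all the rows around it. On a
high-dimensional expander, almost all faces through a vertex then see the same
degree of bunching, and this is enough to repair the polytope.

\subsection{Notation}

We write $[S]$ for the indicator of a statement $S$, and $x_+=\max(x,0)$. The
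binary entropy function is $h$, and $h^{-1}$ takes values in $[0,1/2]$. For a
function $\varphi$ on a finite set, $\E\varphi$ is its uniform average and
$\norm{\varphi}=(\E\varphi^2)^{1/2}$. The average over the faces containing $u$
is $\E_{\sigma\ni u}$. When convenient, $\F_q$ with $q$ a power of two is
regarded as a vector space over $\F_2$.

\section{Realizations, Pseudo-Codewords, and Pseudo-Weights}
\label{sec:pw}

\begin{Definition}
A \emph{realization} is a finite bipartite graph of variable nodes and
constraint nodes. The alphabet of each variable is a finite $\F_2$-vector
space. Each constraint node carries a \emph{local code}, which is a subspace of
the product of the alphabets of its neighbors. Some $n$ variables with a common
alphabet are \emph{visible}, and the others are \emph{hidden}. The code
consists of the visible parts of the configurations that satisfy all
constraints. A family of realizations is \emph{bounded} if $n\to\infty$, the
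number of nodes is $O(n)$, and the degrees and alphabet sizes are bounded
independently of $n$.
\end{Definition}

\begin{Definition}
A point of the \emph{fundamental polytope} assigns a probability distribution
to every local code, in such a way that all constraints adjacent to a variable
induce the same marginal on it. The associated \emph{pseudo-codeword} is
$\omega\in[0,1]^n$, where $\omega_i$ is the probability that the $i$-th visible
variable is nonzero.
\end{Definition}

Counting local configurations in a codeword of a finite cover gives a point of
this polytope, and every rational point arises in this way
\cite[Prop.~10]{VK},~\cite{Vontobel}. GCD and LPD minimize the expected channel
cost over the polytope. For a bounded family this is a linear program of size
$O(n)$. If all variables are binary and visible, the pseudo-codewords form the
intersection of the convex hulls of the local codes, as in~\cite{VK}.

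\begin{Definition}[\cite{FKKR,VK}]
For a nonzero vector $\omega\ge0$, let
$\wA(\omega)=(\sum_i\omega_i)^2/\sum_i\omega_i^2$. Let $\wB(\omega)=2e$, where
the $e$ largest entries of $\omega$, the last one counted fractionally, carry
half of $\sum_i\omega_i$. We use these formulas for every visible alphabet. The
minimum pseudo-weights of a realization are the minima over all nonzero
pseudo-codewords.
\end{Definition}

Both minima are at most the minimum distance. They also give decoding
guarantees, for which we may assume by symmetry that the zero word is sent.
With the Hamming metric as cost and errors on a set $\mathcal E$, the cost of a
point exceeds that of the zero word by at least
$\sum_{i\notin\mathcal E}\omega_i-\sum_{i\in\mathcal E}\omega_i$. Hence LPD
corrects every pattern of fewer than $\min\wB/2$ symbol errors. For binary
codes with signals $\pm1$, the Cauchy--Schwarz inequality shows that LPD
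corrects every noise vector of squared Euclidean length less than $\min\wA$.

We will use the following consequence of the inequality of arithmetic and
geometric means. For every $\theta>0$,
\begin{equation}\label{eq:lin}
  \frac{\wA(\omega)}{n}=\frac{(\E\omega)^2}{\E\omega^2}
  \ge\frac{\E(2\theta\omega-\omega^2)}{\theta^2}.
\end{equation}

\begin{Lemma}\label{lem:flat}
Let $\omega\ge0$ be nonzero, $L>0$, and $0\le\eps\le1$. If
$\norm{(\omega-L)_+}\le\eps L$ and $\E\omega\ge(\delta-\eps)L$, then both
pseudo-weights of $\omega$ are at least $(\delta-3\eps)n$.
\end{Lemma}

\begin{proof}
Scale so that $L=1$. Pointwise we have
$2\omega-\omega^2\ge\omega-(\omega-1)_+-(\omega-1)_+^2$, so the AWGNC bound
follows from~\eqref{eq:lin}. The $e$ largest entries sum to at most $e+\eps n$,
whereas half of the total is at least $(\delta-\eps)n/2$. This gives the BSC
bound.
\end{proof}

\section{Codes on High-Dimensional Expanders}
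\label{sec:codes}

The \emph{walk} of a hypergraph picks a uniformly random face containing the
current vertex and moves to a uniformly random other vertex of that face. The
\emph{link} of $u$ is the hypergraph with faces $\sigma\setminus\{u\}$, for
$\sigma\ni u$. The only substantial outside result that we need is the
following.

\begin{Proposition}[Kaufman and Oppenheim~\cite{KO}]\label{prop:hdx}
For every $k\ge3$ there are an integer $D\ge k$ and an explicit infinite family
of hypergraphs $(V,X)$ with the following properties. Every face has $k$
vertices, and every vertex lies in $D$ faces. The walk of $(V,X)$ and the walk
of every link have second largest eigenvalue at most $1/k$.
\end{Proposition}

These are the top-dimensional faces of the one-sided local spectral expanders
of~\cite{KO}, taken over a sufficiently large field. They are regular because
they are coset complexes of $k$ subgroups of equal order, with a group acting
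transitively on the faces.

Put $\gamma=3/k$. Let $P_u$ be the distribution of the vertex reached from $u$
in one step, which is also the stationary distribution of the link of $u$. For
all real functions $\varphi$ on $V$ and $\chi$ on $X$, and all $u\in V$,
\begin{align}
 \E_\sigma\Big(\frac1k\sum_{v\in\sigma}\varphi(v)-\E\varphi\Big)^2
   &\le\gamma\Var\varphi,\label{eq:E1}\\
 \E_v\big(\E_{\sigma\ni v}\chi(\sigma)-\E\chi\big)^2
   &\le\gamma\Var\chi,\label{eq:E2}\\
 \E_{\sigma\ni u}\Big(\frac1{k-1}\sum_{v\in\sigma\setminus\{u\}}\varphi(v)
   -\E_{P_u}\varphi\Big)^2&\le\gamma\Var_{P_u}\varphi.\label{eq:E3}
\end{align}
To see~\eqref{eq:E1} and~\eqref{eq:E3}, center $\varphi$ and expand the square.
The diagonal terms contribute at most $1/(k-1)$ times the variance, and the
remaining terms at most $1/k$ times the variance. Inequality~\eqref{eq:E2} is
the adjoint of~\eqref{eq:E1}.

\begin{Definition}\label{def:code}
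Fix a number $J$ of \emph{levels} and parameters
$\rho_1,\dots,\rho_J,\eta\in(0,1)$. Let $k$ be so large that
$1\le\eta k\le k-1$, and let $q\ge D$ be a power of two. Let $A_j$ be a
Reed--Solomon code over $\F_q$ of length $D$ and dimension
$\lceil\rho_jD\rceil$. Let $B$ be one of length $k$ and dimension
$k-\lceil\eta k\rceil$. At each vertex, index the coordinates of $A_j$ by the
faces through that vertex. At each face, index the coordinates of $B$ by its
vertices.

A codeword assigns to each vertex a row
$z_v=(z_v^1,\dots,z_v^J)\in A_1\times\dots\times A_J$, such that all columns
$y_\sigma^j=(z_v^j(\sigma))_{v\in\sigma}$ lie in $B$. Its \emph{symbol} at
$\sigma$ is $y_\sigma=(y_\sigma^1,\dots,y_\sigma^J)\in\F_q^{kJ}$.
\end{Definition}

A nonzero word of $A_j$ has fewer than $\rho_jD$ zeros. A nonzero word of $B$
has more than $\eta k$ nonzero entries. Since $D|V|=k|X|$, counting constraints
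shows that the rate is at least
\begin{equation}\label{eq:rate}
  \frac1J\sum_{j=1}^J(\rho_j-2\eta).
\end{equation}

\begin{Definition}
The \emph{star realization} of this code has the following nodes.
\begin{itemize}
\item Each face $\sigma$ has a hidden variable, its \emph{state}. A state is a
  tuple of rows $(z_v)_{v\in\sigma}$ whose columns at $\sigma$ lie in $B$.
\item Each vertex $u$ has a constraint on the states of the faces through $u$.
  It requires that any two of them assign the same row to every vertex that
  they share.
\item Each face $\sigma$ has a constraint that ties its state to the visible
  variables. In the \emph{symbol version} the visible variable is $y_\sigma$.
  In the \emph{binary version} the visible variables are the $\ell$ bits of
  $G_\sigma(y_\sigma)$, where $G_\sigma:\F_q^{kJ}\to\F_2^\ell$ is an injective
  $\F_2$-linear map.
\end{itemize}
\end{Definition}

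Valid configurations correspond one-to-one to codewords. For fixed parameters,
including $\ell$, the star realizations form a bounded family. A word $z$ of
the local code at $u$ assigns one row to $u$ and one row to every vertex that
shares a face with $u$. Thus a point of the fundamental polytope consists of
distributions $\mu_u$ on such local words and $\mu_\sigma$ on states, with
\begin{equation}\label{eq:cons}
  z\sim\mu_u\quad\Longrightarrow\quad z|_\sigma\sim\mu_\sigma
  \qquad\text{whenever }u\in\sigma .
\end{equation}

\section{Flatness of Pseudo-Codewords}
\label{sec:flat}

For a point of the fundamental polytope, put
\[
  F(\sigma)=\mu_\sigma(y_\sigma\ne0),\qquad f(u)=\mu_u(z_u\ne0).
\]
In the symbol version, $F$ is the pseudo-codeword. The next proposition says
that $F$ essentially never exceeds a single number $L$. It also says that,
measured in units of $L$, the usual distance bound remains valid.

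\begin{Proposition}\label{prop:flat}
Let $\rho_*=\max_j\rho_j$, and assume that
\[
  \eps:=\frac{4J^2}{\eta^2(1-\rho_*)}\sqrt{\frac3k}\le1 .
\]
Let $w_\sigma:\F_q^{kJ}\to[0,1]$ be functions with $w_\sigma(0)=0$, and let
$\delta_1,\dots,\delta_J\in[0,1]$ be such that $w_\sigma(y)\ge\delta_j$
whenever $j$ is the first nonzero level of $y$. Put
$M(\sigma)=\E_{\mu_\sigma}w_\sigma(y_\sigma)$. Then for every point of the
fundamental polytope with $F\ne0$ there is an $L>0$, not depending on the
$w_\sigma$, such that
\[
  \norm{(F-L)_+}\le\eps L,\qquad
  \E M\ge\Big(\min_j\delta_j(1-\rho_j)-\eps\Big)L .
\]
Moreover, $\norm F\le2L$ and $\norm f\le2L/(1-\rho_*)$.
\end{Proposition}

\begin{proof}
See Sec.~\ref{app:flat}.
\end{proof}

Let us describe the idea for $J=1$. A state with a nonzero symbol divides its
probability equally among its nonzero rows. The share received by a vertex $u$
depends on the fraction of nonzero rows in the face. By the expansion of the
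link, this fraction is nearly the same for almost all faces through $u$. Hence
$F(\sigma)$ is essentially bounded by the average over $u\in\sigma$ of a
function of $u$ alone. By~\eqref{eq:E1}, such an average is nearly constant.
The argument takes place at one vertex at a time, so it never needs the local
distributions to come from a global one.

\section{The Singleton, Blokh--Zyablov, and Plotkin Bounds}
\label{sec:bounds}

\begin{Theorem}\label{th:singleton}
Let $R,\delta>0$ with $R+\delta<1$. There is an explicit bounded family of
realizations with hidden variables, over a visible alphabet that depends only
on $R$ and $\delta$, whose rate is at least $R$ and whose minimum AWGNC and BSC
pseudo-weights are at least $\delta n$.
\end{Theorem}

\begin{proof}
Use the symbol version with $J=1$. Choose $\rho$ with $R<\rho<1-\delta$, and
then $\eta<(\rho-R)/2$. The rate is at least $R$ by~\eqref{eq:rate}. Apply
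Prop.~\ref{prop:flat} with $w_\sigma(y)=[y\ne0]$, and then
Lemma~\ref{lem:flat}. Both pseudo-weights are at least $(1-\rho-3\eps)n$, which
exceeds $\delta n$ when $k$ is large.
\end{proof}

In particular, for every $\delta<1-R$, LPD corrects all patterns of fewer than
$\delta n/2$ symbol errors. No decoder of any code of rate $R$ can do so
asymptotically for $\delta>1-R$.

For binary codes, recall the Blokh--Zyablov bound~\cite{BZ},
\[
  R_{\mathrm{BZ}}(\delta)=\int_0^{1-h(\delta)}
     \Big(1-\frac{\delta}{h^{-1}(1-x)}\Big)\,\mathrm dx .
\]
It is positive for $0<\delta<1/2$ and tends to $1$ as $\delta\to0$.

\begin{Theorem}\label{th:bz}
Let $0<\delta<1/2$ and $0<R<R_{\mathrm{BZ}}(\delta)$. There is an explicit
bounded family of realizations of binary linear codes, with hidden variables,
whose rate is at least $R$ and whose minimum AWGNC and BSC pseudo-weights are
at least $\delta n$.
\end{Theorem}

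\begin{proof}
See Sec.~\ref{app:bz}.
\end{proof}

At the price of a constant factor in the rate, the hidden variables can be
removed. What remains is a generalized LDPC code in the sense of Tanner.

\begin{Theorem}\label{th:plotkin}
For every $\delta<1/2$ there is an explicit bounded family of realizations in
which all variables are binary and visible, whose rate is bounded away from
zero and whose minimum AWGNC and BSC pseudo-weights are at least $\delta n$.
\end{Theorem}

\begin{proof}
See Sec.~\ref{app:plotkin}.
\end{proof}

Thus LPD of generalized LDPC codes of positive rate can correct any fixed
fraction below $1/4$ of worst-case bit errors. By the Plotkin bound, no binary
code of positive rate allows more than $1/4$.

\section{The Gilbert--Varshamov Bound at Low Rates}
\label{sec:gv}

The GV bound is proved by counting codewords, and pseudo-codewords are too
numerous to be counted in the same way. For the AWGNC and at low rates, we get
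around this by a dichotomy. If a typical face spreads its probability over
several symbols, then averaging alone lifts the relative pseudo-weight above
$1/2$. Otherwise the pseudo-codeword can be rounded to an array that resembles
a codeword, and such arrays can be counted.

In this section $J=1$, and we write $A$ and $\rho$ for $A_1$ and $\rho_1$. Call
an array over $\F_q$ \emph{admissible} if there is a set $V_0$ of at most
$k^{-1/2}|V|$ vertices such that all rows outside $V_0$ lie in $A$, and at
least $\eta|V|/2$ of these rows are nonzero. No condition is placed on the
columns $c^\sigma\in\F_q^k$ of an admissible array $c$. The following lemma is
a version of Thommesen's argument~\cite{Thom}.

\begin{Lemma}\label{lem:random}
Let $\delta=1/2-\xi$ with $0<\xi\le10^{-6}$. Fix $\rho,\eta\in(0,1)$ with
$3\xi\rho<1-h(\delta)$, and put $\ell=\lceil k\log_2q/(3\xi)\rceil$. For all
large $k$ and every hypergraph of Prop.~\ref{prop:hdx}, there are
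$\F_2$-linear maps $G_\sigma:\F_q^k\to\F_2^\ell$ such that the relative Hamming
weight $w_\sigma(y)$ of $G_\sigma(y)$ satisfies the following.
\begin{enumerate}
\item[(a)] $|w_\sigma(y)-1/2|\le\beta:=0.0011$ for all $\sigma$ and all
  $y\ne0$.
\item[(b)] $\E_\sigma w_\sigma(c^\sigma)\ge\delta$ for every admissible array
  $c$.
\end{enumerate}
\end{Lemma}

\begin{proof}
See Sec.~\ref{app:random}.
\end{proof}

\begin{Theorem}\label{th:gv}
Let $1/2-10^{-6}\le\delta<1/2$ and $0<R<1-h(\delta)$. There is a bounded family
of realizations of binary linear codes, with hidden variables, whose rate is at
least $R$ and whose minimum AWGNC pseudo-weight is at least $\delta n$.
\end{Theorem}

\begin{proof}
See Sec.~\ref{app:gv}.
\end{proof}

The range in this theorem corresponds to rates below about
$2.8\cdot10^{-12}$, and we have not tried to optimize it. Within this range,
LPD corrects all noise vectors up to half the minimum Euclidean distance of a
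code on the GV bound.

\section{Conclusions}
\label{sec:concl}

Once general local codes and hidden variables of bounded size are admitted, the
codewords of graph covers need not spoil the trade-off between rate and
distance. Over large alphabets they cost nothing asymptotically. For binary
codes they allow the Blokh--Zyablov bound at all rates and, on the AWGNC, the
GV bound at low rates.

Three questions remain open. First, does Theorem~\ref{th:plotkin} hold when all
local codes are single parity checks? Our proof uses the joint distribution of
many rows, which such checks do not provide. Secondly, does
Theorem~\ref{th:gv} hold for the BSC pseudo-weight, or at all rates? On the
BSC, averaging two independent words of relative weight $1/2$ gives no gain, so
the dichotomy would have to be refined. Thirdly, can message-passing decoding
on the star realization match the guarantees proved here for GCD?

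\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:flat}}
\label{app:flat}

For a state $s$ at $\sigma$, let $a_j(s)$ be the fraction of vertices of
$\sigma$ whose row is nonzero at level $j$. For a local word $z$ at $u$, let
$d_j(z)=P_u\{v:z_v^j\ne0\}$. Fix $z$ and apply~\eqref{eq:E3} to the indicator
of this set. Including the vertex $u$ changes the fraction by at most $1/k$, so
\begin{equation}\label{eq:ad}
  \Big(\E_{\sigma\ni u}\big(a_j(z|_\sigma)-d_j(z)\big)^2\Big)^{1/2}
  \le\frac{\sqrt\gamma}2+\frac1k\le\sqrt\gamma .
\end{equation}

For $a\in[0,1]^J$ define
\[
  K_j(a)=\frac1{\max(a_j,\eta)}\prod_{i<j}\Big(1-\frac{a_i}\eta\Big)_+ .
\]
We have $0\le K_j\le1/\eta$ and
$|K_j(a)-K_j(a')|\le\eta^{-2}\sum_i|a_i-a_i'|$. Telescoping gives
$\sum_ja_jK_j(a)=1-\prod_i(1-a_i/\eta)_+$. If a state $s$ has
$y_\sigma^i\ne0$, then $a_i(s)>\eta$. This has two consequences:
\begin{enumerate}
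\item[(i)] If $y_\sigma\ne0$, then $\sum_ja_j(s)K_j(a(s))=1$.
\item[(ii)] If $K_j(a(s))>0$, then $y_\sigma^i=0$ for all $i<j$.
\end{enumerate}
Let $\varphi$ be a function of the symbol with $\varphi(0)=0$. Insert (i),
write $a_j$ as an average over $u\in\sigma$, and use~\eqref{eq:cons}. We obtain
\begin{equation}\label{eq:transport}
  \E_{\mu_\sigma}\varphi(y_\sigma)=\frac1k\sum_{u\in\sigma}\sum_{j=1}^J
  \E_{z\sim\mu_u}\Big([z_u^j\ne0]\;\varphi(y_\sigma)\;
      K_j\big(a(z|_\sigma)\big)\Big).
\end{equation}

Now define
\begin{align*}
  g_j(u)&=\E_{z\sim\mu_u}\big([z_u^j\ne0]\,K_j(d(z))\big),\qquad
  g=\sum_jg_j,\qquad L=\E g,\\
  e(u,\sigma)&=\sum_j\E_{z\sim\mu_u}\Big([z_u^j\ne0]\,
     \big|K_j(a(z|_\sigma))-K_j(d(z))\big|\Big),\qquad
  e(\sigma)=\frac1k\sum_{u\in\sigma}e(u,\sigma).
\end{align*}
Clearly $g\le Jf/\eta$. By~\eqref{eq:ad}, the Lipschitz bound on $K_j$, and
Minkowski's inequality,
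\[
  \big(\E_{\sigma\ni u}e(u,\sigma)^2\big)^{1/2}
  \le J^2\eta^{-2}\sqrt\gamma\,f(u).
\]
Jensen's inequality and the regularity of $X$ then give
$\norm e\le J^2\eta^{-2}\sqrt\gamma\,\norm f$.

A nonzero row at $u$ makes the symbol nonzero on more than a fraction
$1-\rho_*$ of the faces through $u$. Hence
$(1-\rho_*)f(u)\le\E_{\sigma\ni u}F(\sigma)$, and so
\begin{equation}\label{eq:errs}
  \norm f\le\frac{\norm F}{1-\rho_*},\qquad
  \norm e\le\frac\eps4\norm F,\qquad
  \sqrt\gamma\,\norm g\le\frac\eps4\norm F .
\end{equation}

Taking $\varphi(y)=[y\ne0]$ in~\eqref{eq:transport} yields
$F(\sigma)\le\frac1k\sum_{u\in\sigma}g(u)+e(\sigma)$. By~\eqref{eq:E1}
and~\eqref{eq:errs},
\[
  \norm{(F-L)_+}\le\frac\eps2\norm F .
\]
Therefore $\norm F\le L+\norm F/2$, that is, $\norm F\le2L$. This shows that
$L>0$, and proves all the claims except the one on $M$.

For that claim, take $\varphi=w_\sigma$ in~\eqref{eq:transport}. If
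$z_u^j(\sigma)\ne0$ and $K_j(a(z|_\sigma))>0$, then by (ii) the first nonzero
level of $y_\sigma$ is $j$. Consequently,
\[
  M(\sigma)\ge\frac1k\sum_{u\in\sigma}\sum_j\delta_j\,
   \E_{z\sim\mu_u}\big([z_u^j(\sigma)\ne0]\,K_j(d(z))\big)-e(\sigma).
\]
The factor $K_j(d(z))$ does not depend on $\sigma$, and a nonzero $z_u^j$ is
nonzero at more than a fraction $1-\rho_j$ of the faces through $u$. Averaging
over $\sigma$ gives
$\E M\ge\sum_j\delta_j(1-\rho_j)\E g_j-\norm e$. Since $\sum_j\E g_j=L$ and
$\norm e\le\eps L$, the proof is complete. \qed

\subsection{Proof of Theorem~\ref{th:bz}}
\label{app:bz}

For $r<1-h(\delta)$, put $r_j=r(J-j+1)/J$. Approximating the integral by a
Riemann sum, we can choose $r$ and $J$ so that
\[
  \frac rJ\sum_{j=1}^J\Big(1-\frac\delta{h^{-1}(1-r_j)}\Big)>R .
\]
Choose $\delta_j$ slightly below $h^{-1}(1-r_j)$, choose $\delta'$ slightly
above $\delta$, and choose $\eta$ small. We can then ensure that
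$\rho_j:=1-\delta'/\delta_j$ lies in $(0,1)$ and that
$\frac rJ\sum_j(\rho_j-2\eta)>R$.

Let $\ell=\lceil Jk\log_2q/r\rceil$, and let $G:\F_q^{kJ}\to\F_2^\ell$ be a
uniformly random $\F_2$-linear map. At most $2^{r_j\ell}$ inputs have first
nonzero level $j$. The probability that one of them has an image of weight
below $\delta_j\ell$ is at most $2^{\ell(r_j-1+h(\delta_j))}$, which tends to
$0$ as $k\to\infty$. For large $k$, some $G$ therefore avoids these events for
all $j$. It is injective and has constant size, so it can be found by
exhaustive search.

Use the binary version with $G_\sigma=G$. By~\eqref{eq:rate}, its rate is at
least $R$ for large $k$. Let $w_\sigma(y)$ be the relative weight of $G(y)$.
The entries of a pseudo-codeword at the face $\sigma$ are at most $F(\sigma)$,
and their average is $M(\sigma)$. Prop.~\ref{prop:flat} and
Lemma~\ref{lem:flat} show that both pseudo-weights are at least
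$(\delta'-3\eps)n$. This exceeds $\delta n$ for large $k$. \qed

\subsection{Proof of Theorem~\ref{th:plotkin}}
\label{app:plotkin}

Take $J=1$, a small $\rho$, $\eta=\rho/4$, and $k$ so large that $\eps\le1/2$
and $(1-\rho)/2-6\eps\ge\delta$. Each face receives two kinds of visible bits:
\begin{itemize}
\item one \emph{state bit} for every $\F_2$-linear functional of its state;
\item $T$ \emph{symbol bits} for every $\F_2$-linear functional of its symbol.
\end{itemize}
There is one constraint for each vertex $u$. It acts on all bits of the faces
through $u$, and requires them to come from a local word at $u$. The family is
bounded. Its codewords correspond one-to-one to those of
Def.~\ref{def:code}, so by~\eqref{eq:rate} its rate is bounded away from zero.

A point of the fundamental polytope gives a distribution $\mu_u$ on local words
for every $u$. The marginals of the state bits at $\sigma$ determine all
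Fourier coefficients of the distribution of the state. This distribution is
therefore the same for all $u\in\sigma$. Hence~\eqref{eq:cons} holds, and
Prop.~\ref{prop:flat} applies with $w_\sigma(y)=[y\ne0]/2$. (If $F=0$, then
$f=0$ by~\eqref{eq:errs}, and the pseudo-codeword is zero.)

The entries of $\omega$ on the symbol bits at $\sigma$ are at most $F(\sigma)$,
and their average is $M(\sigma)$. The entries on the state bits are at most
$\sum_{u\in\sigma}f(u)$, a function of $\sigma$ whose norm is at most
$k\norm f\le2kL/(1-\rho)$. All faces have the same number of states. Choose $T$
so large that the fraction $\vartheta$ of state bits satisfies
$2k\sqrt\vartheta/(1-\rho)\le\eps$. Then
\[
  \norm{(\omega-L)_+}\le2\eps L,\qquad
  \E\omega\ge\Big(\frac{1-\rho}2-2\eps\Big)L ,
\]
and Lemma~\ref{lem:flat} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:random}}
\label{app:random}

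Here $o(1)$ refers to $k\to\infty$, uniformly in the hypergraph and in $q$. Put
$n=\ell|X|$ and $r=k\log_2q/\ell$. Then $r\le3\xi$ and $r=3\xi-o(1)$. For large
$k$ we thus have $r\ge\log_2(1+2\xi)=\log_2(2-2\delta)$.

By Hoeffding's inequality, a uniformly random linear map violates (a) with
probability at most $2\cdot2^{r\ell}e^{-2\beta^2\ell}$. Since
$r\ln2<2.1\cdot10^{-6}<2\beta^2$, this is at most $1/2$ for large $k$. Draw the
maps $G_\sigma$ independently, conditioned on (a). The conditioning increases
the probability of any event by a factor of at most $2^{|X|}$.

We count the admissible arrays with a given set $V_0$ and a given set $Z$ of
zero columns. Let $\zeta=|Z|/|X|$, and let $\zeta_v$ be the fraction of the
faces through $v$ that lie in $Z$. By~\eqref{eq:E2},
$\E_v|\zeta_v-\zeta|\le\sqrt\gamma$. If such an array exists, then
$\zeta_v<\rho$ for at least $\eta|V|/2$ vertices, and hence
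$\zeta\le\rho+o(1)$. A row outside $V_0$ has at most
$q^{(\rho-\zeta_v)_+D+1}$ possible values, and a row in $V_0$ has at most
$q^D$. Since $q^{D|V|}=2^{rn}$ and $D\ge k$, the number of arrays is at most
$2^{n(r(\rho-\zeta)+o(1))}$.

Before conditioning, the encoding of a fixed array consists of $(1-\zeta)n$
independent uniform bits and $\zeta n$ zeros. With $x=\delta/(1-\delta)$, the
probability that its weight is at most $\delta n$ is bounded by
\[
  x^{-\delta n}\Big(\frac{1+x}2\Big)^{(1-\zeta)n}
  =2^{-n(1-h(\delta))}\,(2-2\delta)^{\zeta n}
  \le2^{n(r\zeta-1+h(\delta))}.
\]
The choices of $Z$ and $V_0$, together with the conditioning, contribute a
factor of at most $2^{3|X|}=2^{3n/\ell}$. Thus (b) fails with probability at
most $2^{n(r\rho-1+h(\delta)+o(1))}$, which is less than $1$ for large $k$.
\qed

\subsection{Proof of Theorem~\ref{th:gv}}
\label{app:gv}

Write $\delta=1/2-\xi$. Choose $\rho$ and $\eta$ such that
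\[
  R<3\xi(\rho-2\eta)<3\xi\rho<1-h(\delta).
\]
Since $1-h(\delta)\le4\xi^2$, we have $\rho\le2\cdot10^{-6}$. Use the binary
version with the maps of Lemma~\ref{lem:random}, which are injective by (a).
For large $k$ its rate is at least $R$.

We will show that every nonzero pseudo-codeword satisfies
$\wA(\omega)/n\ge\delta-o(1)$. Here $o(1)$ refers to $k\to\infty$, uniformly in
the hypergraph and the pseudo-codeword. The theorem follows by starting from a
slightly larger $\delta$ and fixing a large $k$.

\paragraph{Normalization.}
Take $\eps=o(1)$ and $L$ from Prop.~\ref{prop:flat}, applied with the weight
function $[y\ne0]$. Divide the probabilities of all nonzero symbols and nonzero
rows by $(1+\sqrt\eps)L$, and call the results \emph{masses}. Rescale $\omega$,
$F$, $f$, and $M$ accordingly. From now on $w_\sigma$ and $M$ refer to the
weight functions of Lemma~\ref{lem:random}. We have
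\begin{equation}\label{eq:norm}
  \norm{(F-1)_+}=o(1),\qquad\E F\ge1-\rho-o(1).
\end{equation}
By Chebyshev's inequality, $F\le1$ outside a fraction $o(1)$ of the faces.
By~\eqref{eq:norm}, any fraction $o(1)$ of the faces contributes only $o(1)$ to
$\E(1+F^2)$. Such faces may therefore be discarded in all averages below.

Let $m_\sigma(y)$ be the mass of a nonzero symbol $y$ at $\sigma$. Let
$x_\sigma$ be a nonzero symbol of largest mass, with $x_\sigma=0$ if
$F(\sigma)=0$. Denote this largest mass by $t=t(\sigma)$, and put
$\nu=F-t$ and $\bar\nu=\E\nu$.

Let $\Phi_\sigma(\theta)$ be the average of $2\theta\omega-\omega^2$ over the
bits at $\sigma$. The encodings of $y$ and $y'$ have a fraction
$(w_\sigma(y)+w_\sigma(y')-w_\sigma(y+y'))/2$ of common ones. Expanding the
square, we get
\begin{align}
  \Phi_\sigma(\theta)&=(2\theta-F)M+\frac12\sum_{y\ne y'}
      m_\sigma(y)m_\sigma(y')\,w_\sigma(y+y')\notag\\
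  &\ge(2\theta-F)M+0.249\,F\nu .\label{eq:Phi}
\end{align}
The sum is over ordered pairs of nonzero symbols. For the inequality we used
(a) and the bound $F^2-\sum_ym_\sigma(y)^2\ge F\nu$.

\paragraph{The case $\bar\nu\ge0.005$.}
On a face with $F\le1$ we have $M\ge0.4989F$ and $F\nu\ge\nu-(1-F)$.
Hence~\eqref{eq:Phi} gives
$\Phi_\sigma(1)\ge0.4989+0.249\nu-(1-F)$. The average is at least
$0.5001-\rho-o(1)>1/2$, and~\eqref{eq:lin} finishes this case.

\paragraph{Typical vertices.}
Assume from now on that $\bar\nu<0.005$. Put $\tau=\bar\nu+k^{-1/8}$, so that
$\tau\le0.006$ for large $k$. Let $\theta$ be a median of $F$.
By~\eqref{eq:norm}, $1-3\rho\le\theta\le1$ for large $k$.

Call a vertex $v$ \emph{typical} if the following hold:
\begin{itemize}
\item $\E_{\sigma\ni v}\nu(\sigma)\le\tau$;
\item each of the inequalities $F\le\theta$ and $F\ge\theta$ holds on at least
  a fraction $0.49$ of the faces through $v$.
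\end{itemize}
We have $\norm\nu\le\norm F\le2$. By~\eqref{eq:E2} and Chebyshev's inequality,
the set $V_0$ of atypical vertices has density $O(k^{-3/4})$, which is at most
$k^{-1/2}$ for large $k$.

For a typical vertex $v$, let $b_v\in A$ be a nonzero row of largest mass
$p(v)$. Let $p'(v)=f(v)-p(v)$ be the total mass of the other nonzero rows. We
repeatedly use a consequence of~\eqref{eq:cons}: for every nonzero
$\pi\in\F_q$, the mass of the rows at $v$ with entry $\pi$ at $\sigma$ equals
the mass of the symbols at $\sigma$ with entry $\pi$ at $v$. We claim that
\begin{equation}\label{eq:vertex}
  p'(v)\le3\tau,\qquad p(v)\le\theta,\qquad\text{and}\qquad
  p(v)\le3\tau\ \text{ or }\ p(v)\ge\theta-6\tau .
\end{equation}
This is clear if $f(v)=0$, so assume that $f(v)>0$.

For the first claim, the ordered pairs of distinct nonzero rows have total
product mass at least $f(v)p'(v)$. Each such pair has distinct nonzero entries
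on more than a fraction $1-3\rho$ of the faces through $v$. On a given face
$\sigma$, one of two distinct entries must differ from $x_\sigma(v)$. So the
pairs with distinct nonzero entries at $\sigma$ have product mass at most
$2f(v)\nu(\sigma)$. Averaging over $\sigma\ni v$ gives
$(1-3\rho)p'(v)\le2\tau$.

For the second claim, some face through $v$ has both $F\le\theta$ and
$b_v(\sigma)\ne0$, because $0.49>\rho$. On that face $p(v)\le F$.

For the third claim, $\nu>3\tau$ holds on at most a third of the faces through
$v$. Since $0.49>1/3+\rho$, some face through $v$ has $F\ge\theta$,
$\nu\le3\tau$, and $b_v(\sigma)\ne0$. If $x_\sigma(v)=b_v(\sigma)$, then
$p(v)+p'(v)\ge t\ge\theta-3\tau$, and so $p(v)\ge\theta-6\tau$. Otherwise
$p(v)\le\nu\le3\tau$. This proves~\eqref{eq:vertex}.

Call a typical vertex \emph{active} if $p(v)\ge\theta-6\tau$. An active vertex
has $p(v)\ge0.96$, and every other typical vertex has $f(v)\le6\tau$.

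\paragraph{Rounding.}
Define an array $c$ as follows. Its row at an active vertex $v$ is $b_v$, and
its rows at the other typical vertices are zero. For $v\in V_0$, its entry at
$(v,\sigma)$ is $x_\sigma(v)$ if column $\sigma$ has a nonzero entry at some
typical vertex, and is zero otherwise.

This array is admissible. Indeed, $\E t\ge0.99$ and $t\le F$, so
by~\eqref{eq:norm} at least $90\%$ of the faces have $t>6\tau$. On such a face,
$x_\sigma$ has more than $\eta k$ nonzero entries, and each of them lies at a
vertex that is active or atypical. Counting incidences shows that the active
vertices have density at least $0.9\eta-k^{-1/2}\ge\eta/2$.

\paragraph{Comparison with the rounded array.}
Call a face \emph{regular} if $F\le1$ and it has fewer than $\eta k$ atypical
vertices. By Markov's inequality, all but a fraction $o(1)$ of the faces are
regular. We claim that every regular face satisfies
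\begin{equation}\label{eq:compare}
  \Phi_\sigma(\theta)\ge\theta^2w_\sigma(c^\sigma)+0.22\,\nu-0.12\,\tau .
\end{equation}
If $c^\sigma=0$, this follows from~\eqref{eq:Phi}, since
$(2\theta-F)M\ge(1-6\rho)\cdot0.4989\,F\ge0.22\,\nu$.

Suppose that $c^\sigma\ne0$. Then $b_v(\sigma)\ne0$ for some active
$v\in\sigma$, and so $F\ge\theta-6\tau\ge0.96$. The nonzero word $x_\sigma$ of
$B$ has a nonzero entry at a typical vertex, because the face is regular.
By~\eqref{eq:vertex}, this implies $t\le\theta+3\tau$. We also have
$F-\theta\le3\rho$. Together these bounds give
\begin{equation}\label{eq:square}
  (F-\theta)^2\le36\tau^2+3\rho(3\tau+\nu)\le0.22\,\tau+0.01\,\nu .
\end{equation}

Next we show that the nonzero symbols other than $c^\sigma$ have total mass at
most $2\nu$. This is clear if $x_\sigma=c^\sigma$. Otherwise the two differ at
a typical vertex $v$, and there are two possibilities.
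\begin{itemize}
\item If $x_\sigma(v)\ne0$, then $t\le p'(v)\le3\tau$ when $v$ is active, and
  $t\le f(v)\le6\tau$ when it is not.
\item If $x_\sigma(v)=0$, then $v$ is active and $b_v(\sigma)\ne0$, so
  $\nu\ge p(v)\ge0.96$.
\end{itemize}
In both cases $\nu\ge0.9$, and the total mass $F$ is at most $1\le2\nu$.

Put $w=w_\sigma(c^\sigma)$. By (a), we now have $M\ge wF-4\beta\nu$ and
$w\le0.51$. Also $0\le2\theta-F\le1.04$. Substituting into~\eqref{eq:Phi}
gives
\[
  \Phi_\sigma(\theta)\ge w\big(\theta^2-(F-\theta)^2\big)
     -4.16\,\beta\nu+0.249\cdot0.96\,\nu
  \ge w\theta^2-0.51\,(F-\theta)^2+0.23\,\nu .
\]
Together with~\eqref{eq:square}, this proves~\eqref{eq:compare}.

Finally, average~\eqref{eq:compare} over the faces and apply
Lemma~\ref{lem:random}(b) to $c$. We obtain
\[
  \E_\sigma\Phi_\sigma(\theta)
  \ge\theta^2\delta+0.22\,\bar\nu-0.12\,(\bar\nu+k^{-1/8})-o(1)
  \ge\theta^2\delta-o(1).
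\]
By~\eqref{eq:lin}, $\wA(\omega)/n\ge\delta-o(1)$, as required. \qed

\end{document}
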